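\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}

\title{An Elementary Proof of the Equilibrium Theorem\\ for Opinion Manipulation in Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a platform averages opinions collected on several networks, agents can gain by exaggerating. Ebrahimi and Franceschetti model this as a game on a primitive merged network, with unrestricted real reports, quadratic losses, and positive quadratic misreporting costs. Their main theorem gives the unique Nash equilibrium in closed form, and their proof combines a convexity argument with a system of first-order conditions. In this paper, we prove the full theorem by reducing it to the case in which all agents agree. One expansion of squares shows that, after a shift of the reports, every agent has the incentives they would have if all opinions were zero. In that game honesty costs nothing, and at any other profile some agent gains by shrinking one lie. The argument uses no derivatives or convexity, and solves no system of equations. Their covariance formula for the distortion follows as before. Taking expectations in the same argument extends uniqueness to mixed and correlated equilibria with finite expected costs.
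\end{abstract}

\section{Introduction}\label{sec:intro}

Repeated averaging on a network turns many opinions into one~\cite{degroot}. Agents who care about the result have a reason to misstate their opinions, and if they are heard on several channels, they can misstate them differently on each. Ebrahimi and Franceschetti~\cite{ef} study this situation when reports are arbitrary real numbers, and when both the loss from an unwanted consensus and the cost of lying are quadratic.

Their main theorem \cite[Theorem~4.1]{ef} says that the game has exactly one Nash equilibrium. It gives every report explicitly, and identifies the consensus as an average of the true opinions in which each agent's centrality is augmented by a \emph{manipulability index}. Their results on distortion, polarization, and platform design all start from these formulas. The proof characterizes best responses by calculus, and then solves the resulting equations jointly. We show that both tasks can be avoided.

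\subsubsection*{Paper overview and contributions}
We first recall, with its proof, why the consensus is linear in the reports when the merged network is primitive (Lemma~\ref{lem:leverage}). Our contribution is an elementary proof of the equilibrium theorem under its original assumptions (Theorem~\ref{thm:equilibrium}). It consists of one shift of the reports and one explicit deviation. For completeness, we then deduce the distortion identity in the same way as~\cite{ef} (Theorem~\ref{thm:distortion}). Finally, the deviation also rules out every other mixed or correlated equilibrium with finite expected costs (Proposition~\ref{prop:random}). All proofs are in Appendix~\ref{app:proofs}, and none assumes a result of~\cite{ef}.

\subsubsection*{A key takeaway}
Disagreement only moves the origin of this game. Once reports are measured from the right profile, opinions disappear from the incentives, and the theorem reduces to the statement that \emph{when everyone agrees, no one lies}. That statement holds because the lies cannot all oppose their own weighted sum, and a lie that does not oppose it costs its author something while correcting nothing.

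\medskip
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} sets up the game. Section~\ref{sec:equilibrium} states the theorems, and Section~\ref{sec:compare} compares the two proofs. Section~\ref{sec:numerics} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We draw on three lines of work: (i) opinion dynamics on multiplex networks, (ii) exaggeration under averaging, and (iii) uniqueness of equilibrium in concave games.

\emph{Opinion dynamics on multiplex networks.} The averaging rule is DeGroot's~\cite{degroot}, and the merged-layer dynamics are those of Shiu and Naghizadeh~\cite{shiu}. The reporting game and the statements of Lemma~\ref{lem:leverage} and Theorems~\ref{thm:equilibrium} and~\ref{thm:distortion} are due to Ebrahimi and Franceschetti~\cite{ef}. To our knowledge, theirs is the only earlier proof of Theorem~\ref{thm:equilibrium}.

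\emph{Exaggeration under averaging.} Rausser, Simon, and Zhao~\cite{rausser} study senders who exaggerate in order to move an average of bounded reports. Closest in technique are Wu et al.~\cite{wu} and Li et al.~\cite{li}, who consider weighted averaging with quadratic losses, compact convex action sets, and no cost of lying. By expanding a square and discarding the terms a player does not control, they obtain a potential in the sense of Monderer and Shapley~\cite{monderer}. The equilibria are then identified in~\cite{li} through a theorem of Neyman~\cite{neyman}. We expand and discard in the same way. With lying costs, however, a shift removes the opinions from the remaining terms altogether, so that no theorem on potential games is needed.

\emph{Uniqueness in concave games.} Adding up the players' incentives to move from one profile toward another goes back to Rosen~\cite{rosen}. Deviations toward a fixed profile also underlie the uniqueness results for correlated equilibrium of Neyman~\cite{neyman} and Ui~\cite{ui}. Our deviation is an explicit, single-coordinate instance of this idea, and Proposition~\ref{prop:random} is a result of the same type.

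\section{Model}\label{sec:model}

\subsection{Merged averaging and leverage}

We keep the model and notation of~\cite{ef}. There are agents $i=1,\dots,N$ and layers $l=1,\dots,L$. Each layer has a row-stochastic $N\times N$ matrix $W^{(l)}$ and an attention weight $\alpha_l>0$, where $\sum_l\alpha_l=1$. The merged matrix $C=\sum_l\alpha_lW^{(l)}$ is assumed to be primitive, meaning that some power of it has only positive entries. We use the standard convergence theorem for finite Markov chains \cite[Chapter~4]{seneta}: for a primitive row-stochastic $C$, there is a unique probability vector $\pi$ with $\pi^\top C=\pi^\top$, its entries are positive, and $C^t\to\mathbf 1\pi^\top$.

Let $x_i^{(l)}$ be the report of agent $i$ on layer $l$, and let $x^{(l)}\in\R^N$ collect the reports on that layer. The platform computes $z(1)=\sum_l\alpha_lW^{(l)}x^{(l)}$, and thereafter $z(t+1)=Cz(t)$.

\begin{lemma}[Leverage decomposition; {\cite[Lemma~3.1]{ef}}]\label{lem:leverage}
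If $C$ is primitive, every coordinate of $z(t)$ tends to
\begin{equation}\label{eq:y}
y(x)=\sum_{i,l}\omega_{i,l}\,x_i^{(l)},\qquad \omega_{i,l}=\alpha_l\big(\pi^\top W^{(l)}\big)_i ,
\end{equation}
and $\sum_l\omega_{i,l}=\pi_i$ for each $i$.
\end{lemma}

Thus the \emph{leverages} $\omega_{i,l}$ divide an agent's centrality $\pi_i$ among the layers. The network plays no further role.

\subsection{Strategic reporting}

\begin{assumption}[Unrestricted reports]\label{as:reports}
Agent $i$ has an opinion $\theta_i\in\R$ and may submit any $x_i=(x_i^{(1)},\dots,x_i^{(L)})\in\R^L$. All agents move at the same time, knowing the rule \eqref{eq:y}.
\end{assumption}

\begin{assumption}[Quadratic costs]\label{as:costs}
For given constants $c_{i,l}>0$, agent $i$ minimizes
\begin{equation}\label{eq:U}
U_i(x)=\frac12\big(y(x)-\theta_i\big)^2+\frac12\sum_l c_{i,l}\big(x_i^{(l)}-\theta_i\big)^2 .
\end{equation}
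\end{assumption}

A \emph{Nash equilibrium} is a profile $x$ at which no agent $i$ can lower $U_i$ by changing $x_i$ alone; randomized reports are treated in Section~\ref{sec:random}. Honest reports yield the consensus $\bar\theta=\pi^\top\theta$, and the \emph{distortion} is the distance from the equilibrium consensus to $\bar\theta$.

\section{Equilibrium and distortion}\label{sec:equilibrium}

The manipulability index of agent $i$, and its total over the agents, are
\begin{equation}\label{eq:K}
K_i=\sum_l\frac{\omega_{i,l}^2}{c_{i,l}},\qquad K=\sum_iK_i .
\end{equation}

\begin{theorem}[Equilibrium; {\cite[Theorem~4.1]{ef}}]\label{thm:equilibrium}
Let $C$ be primitive and let Assumptions~\ref{as:reports} and~\ref{as:costs} hold. Then there is exactly one Nash equilibrium. Its consensus is
\begin{equation}\label{eq:ystar}
y^*=\sum_i\frac{\pi_i+K_i}{1+K}\,\theta_i=\frac{\bar\theta+\sum_iK_i\theta_i}{1+K},
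\end{equation}
and its reports are
\begin{equation}\label{eq:xstar}
x_i^{(l)*}=y^*+\Big(1+\frac{\omega_{i,l}}{c_{i,l}}\Big)(\theta_i-y^*).
\end{equation}
\end{theorem}

\emph{Intuitive interpretation.} Write a profile as $x^*+h$. Apart from terms that agent $i$ cannot affect, $2U_i$ turns out to equal
\begin{equation}\label{eq:J}
J_i(h)=y(h)^2+\sum_lc_{i,l}\big(h_i^{(l)}\big)^2 .
\end{equation}
This is twice the cost \eqref{eq:U} in a population whose opinions are all zero and whose reports are $h$. At $h=0$, everyone obtains their favorite consensus for free. At any other $h$, some nonzero entry does nothing to pull $y(h)$ back toward zero, and its owner is better off shrinking it.

To state the consequence for distortion, let $g_i=K_i/\pi_i$, and let $\Cov_\pi$ and $\sd_\pi$ denote covariance and standard deviation when an agent is drawn according to $\pi$.

\begin{theorem}[Distortion identity; {\cite[Theorem~4.2]{ef}}]\label{thm:distortion}
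Under the hypotheses of Theorem~\ref{thm:equilibrium},
\begin{equation}\label{eq:dist}
y^*-\bar\theta=\frac{\sum_iK_i(\theta_i-\bar\theta)}{1+K}=\frac{\Cov_\pi(g,\theta)}{1+K}.
\end{equation}
Hence the distortion (i) vanishes exactly when $\Cov_\pi(g,\theta)=0$; (ii) is at most $\sd_\pi(g)\,\sd_\pi(\theta)/(1+K)$, with equality exactly when $g-K\mathbf 1$ and $\theta-\bar\theta\mathbf 1$ are linearly dependent; and (iii) has maximum $\sigma\,\sd_\pi(g)/(1+K)$ over the opinions with $\sd_\pi(\theta)\le\sigma$, for each $\sigma\ge0$.
\end{theorem}

\emph{Intuitive interpretation.} The weights in \eqref{eq:ystar} are proportional to $\pi_i(1+g_i)$. Reweighting in this way moves the average only if agents with large $g_i$ tend to lie on one side of it.

\section{What does the shift simplify?}\label{sec:compare}

\subsection{Comparison with the original proof}

The proof in \cite[Appendix~A.2]{ef} first shows that each agent's Hessian is positive definite, so that best responses are characterized by $NL$ first-order conditions. It then eliminates the reports from these conditions, solves for the consensus, recovers the reports, and checks the converse.

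Our proof never determines an agent's best response to a general profile. After the shift, existence is the fact that a sum of squares is nonnegative. Uniqueness is the fact that a nonnegative sum has a nonnegative term, together with a change in one report of one agent. Differentiation, the convexity criterion, and the elimination are all dispensed with.

The original proof is already short, so the gain is in the tools required rather than in length. One calculation is common to both proofs, namely the sum that gives $y(x^*)=y^*$. Also, our proof starts from the formulas in the statement, whereas the original derives them; the cancellation that drives our expansion is the first-order condition at the single profile $x^*$.

\subsection{Randomized reports}\label{sec:random}

The deviation in our proof moves one report a fixed fraction of the way toward its value in $x^*$. An agent can do this without seeing any other report, so the proof also applies when reports are random.

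\begin{proposition}[Randomized reports]\label{prop:random}
Under the hypotheses of Theorem~\ref{thm:equilibrium}, let $x$ be a random profile with $\E U_i(x)<\infty$ for all $i$. If no agent $i$ can lower their expected cost by replacing $x_i$ with a measurable function of $x_i$, then $x=x^*$ almost surely. In particular, $x^*$ is the only mixed or correlated equilibrium with finite expected costs.
\end{proposition}

\emph{Intuitive interpretation.} Even if agents coordinate through shared signals, their departures from $x^*$ cannot all oppose the resulting change in the consensus on average. Someone therefore still gains by moving back toward $x^*$.

\section{Numerical illustration}\label{sec:numerics}

\begin{example}[Finding the profitable deviation]
Take two agents and two equally weighted layers, with all matrix entries equal to $1/2$, so that every leverage is $1/4$. Let $\theta=(0,8)$, and let all costs be $1/8$ except $c_{2,2}=1/24$. Then $K_1=1$, $K_2=2$, $\bar\theta=4$, and $y^*=5$. The equilibrium reports are $x_1^*=(-10,-10)$ and $x_2^*=(14,26)$.

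The honest profile corresponds to $h_1=(10,10)$ and $h_2=(-6,-18)$, with $y(h)=-1$. The entry $h_2^{(1)}=-6$ has the sign of $y(h)$, and the proof shrinks it by the fraction $\varepsilon=2/3$. That is, agent $2$ raises their first report from $8$ to $12$. This lowers $2U_2$ from $16$ to $11$, in agreement with \eqref{eq:gain} below.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have proved the equilibrium theorem of Ebrahimi and Franceschetti by shifting their game to one in which all agents agree. The shift relies on the costs being quadratic, and the deviation relies on reports being continuously adjustable. The argument therefore does not settle uniqueness for discrete ratings, a variant proposed for future study in~\cite{ef}.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:leverage}}
As in~\cite{ef}, $z(t)=C^{t-1}z(1)\to\mathbf 1\,\pi^\top z(1)=y(x)\mathbf 1$, and $\sum_l\omega_{i,l}=(\pi^\top C)_i=\pi_i$. \qed

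\subsection{Proof of Theorem~\ref{thm:equilibrium}}
Define $y^*$ and $x^*$ by \eqref{eq:ystar} and \eqref{eq:xstar}, and put $d_i=\theta_i-y^*$. Then $x_i^{(l)*}=\theta_i+\omega_{i,l}d_i/c_{i,l}$, so $y(x^*)=\bar\theta+\sum_iK_id_i=y^*$. Hence, with $J_i$ as in \eqref{eq:J},
\begin{equation}\label{eq:shift}
2U_i(x^*+h)=\big(y(h)-d_i\big)^2+\sum_lc_{i,l}\Big(h_i^{(l)}+\frac{\omega_{i,l}d_i}{c_{i,l}}\Big)^2=J_i(h)+(\text{terms free of }h_i),
\end{equation}
because the cross terms $\mp2d_i\omega_{i,l}h_i^{(l)}$ cancel. Since $J_i\ge0=J_i(0)$, the profile $x^*$ is an equilibrium.

Now let $h\ne0$. Over the nonzero entries of $h$, the products $\omega_{i,l}h_i^{(l)}y(h)$ sum to $y(h)^2\ge0$. So some entry $u=h_i^{(l)}\ne0$ has $\omega u\,y(h)\ge0$, where we drop the indices from $\omega_{i,l}$ and $c_{i,l}$. Replacing $u$ by $(1-\varepsilon)u$, with $\varepsilon=c/(c+\omega^2)$, lowers $J_i$, and hence $2U_i$, by
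\begin{equation}\label{eq:gain}
2\varepsilon\big(\omega u\,y(h)+cu^2\big)-\varepsilon^2(c+\omega^2)u^2=\varepsilon\big(2\omega u\,y(h)+cu^2\big).
\end{equation}
This is positive, so $x^*+h$ is not an equilibrium. \qed

\subsection{Proof of Theorem~\ref{thm:distortion}}
We follow~\cite{ef}. Subtracting $\bar\theta$ from \eqref{eq:ystar} gives the first equality in \eqref{eq:dist}. The second holds because $K_i=\pi_ig_i$ and $\theta-\bar\theta\mathbf 1$ has mean zero under $\pi$. This gives (i). Since $\pi^\top g=K$ and all $\pi_i>0$, part (ii) is the Cauchy--Schwarz inequality with its equality case. The upper bound in (iii) follows from (ii). It is attained at $\theta=\sigma g/\sd_\pi(g)$ if $\sd_\pi(g)>0$, and at $\theta=0$ otherwise. \qed

\subsection{Proof of Proposition~\ref{prop:random}}
Put $h=x-x^*$. Expected costs are finite and all $c_{i,l}>0$, so every entry of $h$ has a finite second moment. Suppose that some entries are not almost surely zero. Over these entries, the numbers $\E[\omega_{i,l}h_i^{(l)}y(h)]$ sum to $\E[y(h)^2]\ge0$. So one such entry $u=h_i^{(l)}$ satisfies $\E[\omega u\,y(h)]\ge0$ and $\E[u^2]>0$. Replacing $u$ by $(1-\varepsilon)u$, with the constant $\varepsilon$ above, replaces $x_i$ by an affine function of $x_i$. It lowers $2\,\E U_i$ by the expectation of \eqref{eq:gain}, which is positive, a contradiction. \qed

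\end{document}
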